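# Identification of Fast Causal Dynamics and Latent Process from Time Averages under Saturating Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Climate archives store monthly means, while transport by wind acts within days. Identification theory for such averaged data has largely been limited to linear dynamics, parametric models or shrinking windows. We study stationary diffusions with linear damping, independent additive noises of constant strength, and bounded nonparametric interactions that fade when all variables are large. Feedback loops among the observed variables are allowed. Without a hidden driver, we prove that the joint law of **two consecutive means determines the entire drift, and hence the causal graph, for every window length**. One mean does not determine the drift. We then let an autonomous hidden Markov process modulate the interactions. If this driver is mixing, has an analytic semigroup, and induces distinct circulations in distinct states, the law of the sequence of means determines both the modulated drift and the driver's continuous-time law, up to relabeling. No completeness or reversibility condition is needed. The proofs use exponential tilts of the means to extract line integrals of the drift, including at times inside a window. For compact driver-free classes we obtain a consistent estimator from one trajectory, without a convergence rate.

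## 1 Introduction

Many scientific records are averages over windows much longer than the interactions that produced them. For linear autoregressions with non-Gaussian noise, Gong et al. (2017) gave conditions under which the fine-scale model can be recovered from aggregates. For nonlinear mechanisms, Fan et al. (2024) showed that aggregation can seriously distort causal discovery. Even point samples of a linear system can be ambiguous, because different frequencies alias (Phillips, 1973; Hansen & Sargent, 1983).

Work on diffusions leaves a similar gap. Inference from integrated observations is parametric or lets the window shrink (Gloter, 2000; Ditlevsen & Sørensen, 2004; Comte et al., 2009). The nonparametric low-frequency results of Gobet et al. (2004) and Nickl (2024) concern point samples of reversible processes, which carry no net circulation. When a latent process is present, the standard spectral argument requires injectivity of unknown operators and describes the dynamics only at the sampling interval (Hu & Schennach, 2008; Hu & Shum, 2012).

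These difficulties meet in climate analysis. NCDL (Anonymous) and its successor CaDRe (Fu et al., 2026) learn a latent process together with an instantaneous directed acyclic graph among observed variables. NCDL applies this to monthly sea surface temperatures and compares the graph with the wind field, on the grounds that transport is completed within one time step. Its theorems do not connect the monthly graph to the faster transport. This raises three questions. *(i)* Do monthly means determine the fast nonlinear dynamics? *(ii)* Is the distribution within one month enough? *(iii)* Can a hidden driver, which may itself change within the month, be identified at the same time?

We answer them for damped diffusions with constant, independent additive noises and saturating interactions. Our contributions are three-fold:

1. Without a driver, two consecutive means identify the drift at any window length. One mean cannot always distinguish a flow from its reverse.
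2. With an autonomous, mixing Markov driver whose semigroup is analytic, the means identify the continuous-time law of the circulation. If distinct states have distinct circulations, they identify the whole model up to relabeling.
3. In compact driver-free classes, a minimum-distance estimator recovers the drift and its Jacobian consistently from one record.

To our knowledge, these are the first nonparametric identification results for irreversible nonlinear diffusions observed only through averages of fixed length.

## 2 Problem Setup

**Fast transport under a hidden driver.** Following Hasselmann (1976), each regional anomaly is damped and forced by weather noise. We add nonlinear interactions between regions, which a hidden process can strengthen, weaken or reverse.

**Definition 2.1 (Data Generating Process).** The observed system $x_t\in\mathbb R^p$ and the driver $z_t$, which takes values in a Polish space $\mathcal Z$, satisfy
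$$dx_t=b(x_t,z_t)\,dt+\sigma\,dW_t,\qquad b(x,z)=-D(x-\mu)+\beta(x,z).\tag{1}$$
Here $D=\operatorname{diag}(a_i)$ and $\sigma=\operatorname{diag}(\sigma_i)$ have positive diagonals, and $\beta$ and $\nabla_x\beta$ are jointly continuous. The pair $(x_t,z_t)_{t\in\mathbb R}$ is stationary. The driver has càdlàg paths and is independent of the Brownian motion $W$. For every $t$, the increments of $W$ after $t$ are independent of $(z,(x_s)_{s\le t})$. The model is *driver-free* if $\mathcal Z$ is a single point.

**Definition 2.2 (Averaged Measurements).** For a known window length $\Delta>0$, the data are
$$X_k=\frac1\Delta\int_{(k-1)\Delta}^{k\Delta}x_t\,dt,\qquad k\in\mathbb Z .$$

**Explanation.** All of $D,\sigma,\mu,\beta,\mathcal Z$ and the law of $z$ are unknown. As in NCDL, we read the causal graph from a Jacobian: $j\to i$ is present at $(x,z)$ if $\partial_jb_i(x,z)\ne0$. The graph may contain cycles and may change with both arguments.

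**Assumption 2.3 (Saturation).** For some unknown $B<\infty$ and all $x,z$,
$$|\beta(x,z)|+|\nabla_x\beta(x,z)|\le\eta\big(\min_i x_i\big),\qquad \eta(u)=B\,(1+\max(u,0))^{-3}.$$

The interactions are thus bounded, and they fade in one far corner of the state space, where all variables are large at once. On a bounded region, the drift can be any sufficiently regular vector field (Appendix B).

**Notation.** Write $\Sigma=\sigma^2$ and $\omega=\Sigma^{-1}\beta$. A hat marks the objects of a competing model, and $\hat D,\hat\sigma,\hat\mu,\hat\beta$ are its parameters. For $x,v\in\mathbb R^p$ and $e\in(0,\infty)^p$, define the integrals of $\omega$ along a ray and along a parabola:
$$I(x,e;z)=\int_0^\infty e\cdot\omega(x+ue,z)\,du,$$
$$J(x,v,e;z)=\int_{-\infty}^{\infty}(v+2se)\cdot\omega(x+sv+s^2e,z)\,ds.$$
Both converge because the curves end in the far corner.

## 3 Main Results

We first recover the fast dynamics when there is no driver, and then recover the dynamics and a driver together.

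### 3.1 Phase I: Identifying Causal Dynamics from Two Consecutive Means

**Theorem 3.1 (Two-Measurement Identifiability).** *Fix any $\Delta>0$. Suppose that two models satisfy Assumption 2.3 and give the same law to $(X_1,X_2)$.*

*a) Then $(D,\sigma,\mu)=(\hat D,\hat\sigma,\hat\mu)$.*

*b) If both models are driver-free, then $b=\hat b$ on $\mathbb R^p$. In particular, their causal graphs agree at every point.*

**Proof sketch.** The proof is in Appendix A.3. An exponential tilt of the means acts as a known force on the system. We choose a large force that accelerates the state from rest into the far corner. The state crosses the nonlinear region so quickly that only $I$ remains in the limit. This identifies $e^{I(x,e)}\pi(dx)$, where $\pi$ is the stationary law. Any remaining ambiguity is a positive harmonic function of the diffusion, and stationarity forces that function to be constant.

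**Proposition 3.2 (One Mean Is Not Enough).** *For every $p\ge2$, there are two driver-free models that satisfy Assumption 2.3, have opposite nonzero interactions $\beta$ and $-\beta$, and give the same law to $X_1$ for every $\Delta$.*

**Discussion.** The two models rotate in opposite directions (Appendix A.4). No analysis of the contemporaneous distribution can separate them. By Theorem 3.1, the dependence between adjacent months does separate them, however long a month is compared with the relaxation time.

### 3.2 Phase II: Identifying the Latent Process and the Modulated Dynamics

**Assumption 3.3 (Regular Driver).** The driver is a mixing Markov process with stationary law $\nu$. Its transition semigroup $t\mapsto P_t$ is real-analytic on $(0,\infty)$ in the operator norm of $L^2(\nu)$.

This holds for irreducible finite-state chains and for smooth elliptic diffusions on compact connected manifolds, whether or not they are reversible. It also holds for every mixing reversible Markov process, by the spectral theorem.

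**Definition 3.4 (Circulation).** The circulation in state $z$ is the antisymmetric matrix field
$$\Omega_{ij}(x,z)=\frac{\partial_j\beta_i(x,z)}{\sigma_i^2}-\frac{\partial_i\beta_j(x,z)}{\sigma_j^2}.$$
A model has *circulation variability* if $z\mapsto\Omega(\cdot,z)$ is injective.

**Theorem 3.5 (Identifiability of the Latent Process).** *Fix any $\Delta>0$. Suppose that two models satisfy Assumptions 2.3 and 3.3 and give the same law to $(X_k)_{k\ge1}$.*

*a) The random fields $(x,t)\mapsto\Omega(x,z_t)$ and $(x,t)\mapsto\hat\Omega(x,\hat z_t)$, with $t\in\mathbb R$, have the same finite-dimensional distributions.*

*b) If both models have circulation variability, there is a Borel bijection $h$ between subsets of $\mathcal Z$ and $\hat{\mathcal Z}$ of full stationary measure such that*
$$\hat b(x,h(z))=b(x,z)\quad\text{for all }x\text{ and all }z\text{ in the domain of }h,$$
*and $(h(z_t))_{t\in\mathbb R}$ has the same finite-dimensional distributions as $(\hat z_t)_{t\in\mathbb R}$.*

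Part b) identifies the causal graph for almost every hidden state. It also identifies the driver's dynamics at time scales shorter than the window, with no aliasing. The driver's dimension is unrestricted and may exceed $p$.

**Proof sketch.** The proof is in Appendix A.6. The tilt keeps the state in the far corner, except for brief returns along parabolas. Although the tilt is constant on each window, a return can be scheduled at any time inside a window. Each return contributes a factor $e^{J}$ evaluated at the current hidden state. We thus obtain moments of the driver at widely separated real times, and analyticity extends them to all times. The parabola integrals determine $\Omega$. A final return along a ray determines the rest of the drift.

**Discussion of assumptions.** Circulation variability asks that the driver change the transport. Suppose that no pair of variables has edges in both directions, even in different states. Then the condition holds exactly when distinct hidden states differ in some coupling $\partial_jb_i$ with $j\ne i$. The driver may also change the local forcing, and part b) recovers that effect too. The condition only compares pairs of states, so it involves no injectivity of an integral operator. Driver-free models satisfy it, so the presence of a driver is itself identified within this class.

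**Corollary 3.6 (Measurement Error).** *Suppose that we observe $X_k+\varepsilon_k$, where the $\varepsilon_k$ are i.i.d. centered Gaussian vectors with unknown covariance, independent of the system. Then Theorem 3.1 holds with three consecutive observations, and Theorem 3.5 holds unchanged.*

The proof is in Appendix A.7.

## 4 Estimation Methodology

An estimator does not need to use the large tilts from the proofs. It can match characteristic functions instead.

**Model class.** Fix $B\ge1$. Let $\mathcal K$ consist of the driver-free models with $a_i,\sigma_i\in[1/B,B]$ and $|\mu|\le B$ that satisfy Assumption 2.3 with constant $B$ and whose $\nabla\beta$ is $B$-Lipschitz.

**Objective.** For $M\in\mathcal K$, let $\varphi_M$ be the characteristic function of $(X_1,X_2)$. Its empirical counterpart is
$$\varphi_T(\theta)=\frac1T\sum_{k=1}^Te^{\mathrm i\theta\cdot(X_k,X_{k+1})}.$$
Let $M_T$ minimize $\int|\varphi_M-\varphi_T|^2e^{-|\theta|^2}d\theta$ over $\mathcal K$.

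**Theorem 4.1 (Consistency).** *If the true model belongs to $\mathcal K$, then almost surely the drift of $M_T$ and its Jacobian converge locally uniformly to the true ones as $T\to\infty$, with $\Delta$ fixed.*

The proof is in Appendix A.8. Thresholding the fitted Jacobian therefore eventually recovers the graph on a bounded region, provided that the threshold is positive and below the strength of the weakest edge there.

## 5 Conclusion

For damped diffusions with constant independent noises and saturating interactions, averaging does not destroy the causal dynamics. Two means identify a driver-free system. The full sequence identifies a system with a regular autonomous driver whose states have distinct circulations.

The argument uses saturation in an essential way, and we do not know whether boundedness alone suffices. It draws on extreme tails and gives no statistical rate, so estimation may be severely ill-posed. We report no experiments. State-dependent noise, feedback into the driver, and drivers that change only the gradient part of $\omega$ remain open.

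## References

Albeverio, S. and Marinelli, C. Reconstructing the drift of a diffusion from partially observed transition probabilities. *Stochastic Processes and their Applications*, 2005.

Anonymous. Identification of nonparametric dynamic causal model and latent process for climate analysis. Manuscript.

Balsells-Rodas, C., Matsui, T., Mediano, P., Wang, Y. and Li, Y. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

Bhandari, A. Measuring the arrow of time. arXiv:2608.13431, 2026.

Chamberlain, G. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 1986.

Comte, F., Genon-Catalot, V. and Rozenholc, Y. Nonparametric adaptive estimation for integrated diffusions. *Stochastic Processes and their Applications*, 2009.

Da Prato, G. and Zabczyk, J. *Ergodicity for Infinite Dimensional Systems*. Cambridge University Press, 1996.

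Ditlevsen, S. and Sørensen, M. Inference for observations of integrated diffusion processes. *Scandinavian Journal of Statistics*, 2004.

Enss, V. and Weder, R. The geometrical approach to multidimensional inverse scattering. *Journal of Mathematical Physics*, 1995.

Fan, S., Gong, M. and Zhang, K. On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*, 2024.

Fu, M., Huang, B., Li, Z., Zheng, Y., Ng, I., Chen, G., Hu, Y. and Zhang, K. Learning general causal structures with hidden dynamic process for climate analysis. *ICML*, 2026. arXiv:2501.12500.

Gloter, A. Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient. *ESAIM: Probability and Statistics*, 2000.

Gobet, E., Hoffmann, M. and Reiß, M. Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics*, 2004.

Gong, M., Zhang, K., Schölkopf, B., Glymour, C. and Tao, D. Causal discovery from temporally aggregated time series. *UAI*, 2017.

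Hansen, L. P. and Sargent, T. J. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, 1983.

Hasselmann, K. Stochastic climate models. Part I. Theory. *Tellus*, 1976.

Haussmann, U. G. and Pardoux, E. Time reversal of diffusions. *Annals of Probability*, 1986.

Hu, Y. and Schennach, S. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

Hu, Y. and Shum, M. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 2012.

Hulsman, R., Balsells-Rodas, C. and Magliacane, S. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

Kechris, A. *Classical Descriptive Set Theory*. Springer, 1995.

Nickl, R. Consistent inference for diffusions from low frequency measurements. *Annals of Statistics*, 2024.

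Phillips, P. C. B. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1973.

Unser, M. and Blu, T. Cardinal exponential splines: Part I. *IEEE Transactions on Signal Processing*, 2005.

---

# Appendix

## A Theorem Proofs

Rescaling time preserves all assumptions, so we take $\Delta=1$. A *window* is an interval $[k-1,k]$.

### A.1 Preliminaries

Variation of constants and stationarity give
$$x_t=\mu+\int_{-\infty}^te^{-D(t-s)}\sigma\,dW_s+\int_{-\infty}^te^{-D(t-s)}\beta(x_s,z_s)\,ds.\tag{2}$$
The last term is bounded by a constant. Hence $x$ stays within a constant distance of a stationary Ornstein–Uhlenbeck (OU) process, and $x_0$ and the $X_k$ have all exponential moments.

In a driver-free model, Girsanov's theorem shows that the transition laws are equivalent to Lebesgue measure. An invariant law $\pi$ exists by the Krylov–Bogoliubov theorem. By Doob's theorem, $\pi$ is unique and equivalent to Lebesgue measure, and the process is mixing (Da Prato & Zabczyk, 1996).

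For fixed $c>0$ and all $Y\ge0$, splitting the integral at $cs^2=2Y$ gives
$$\int_{\mathbb R}(1+|s|)\,\eta(cs^2-Y)\,ds\le C(1+Y).\tag{3}$$
It follows that $I$ and $J$ are jointly continuous in their arguments. For fixed $v$ and $e$, both functions and their $x$-gradients are bounded by $C(1+|x|)$, uniformly in $z$. Also,
$$e\cdot\nabla_xI(x,e;z)=-e\cdot\omega(x,z).\tag{4}$$

### A.2 Tilting the Means

In this subsection $\mu=0$. Translating $x$ preserves Assumption 2.3, with a different constant.

A *spline* is a $C^1$ map $\gamma:[0,n]\to\mathbb R^p$ whose $i$-th coordinate lies in $\operatorname{span}\{1,e^{a_it},e^{-a_it}\}$ on each window. It is *admissible* if $\gamma(0)=0$ and $\gamma'(n)+D\gamma(n)=0$. For an admissible spline, put
$$\Theta=\Sigma^{-1}(\gamma'+D\gamma).$$
Then $\Theta$ is continuous and $\Theta(n)=0$. Moreover, $-\Theta'+D\Theta=\Sigma^{-1}(D^2\gamma-\gamma'')$ equals a constant $\theta_k$ on the $k$-th window. Define
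$$\mathcal T(\gamma)=\exp\Big(-\tfrac12\int_0^n\Theta\cdot\Sigma\Theta\,dt\Big)\;\mathbb E\exp\Big(\sum_{k=1}^n\theta_k\cdot X_k\Big).$$
This number is determined by $D$, $\sigma$ and the law of $(X_1,\dots,X_n)$. Let
$$\xi_t=\int_0^te^{-D(t-s)}\sigma\,dW_s,\qquad y_t=e^{-Dt}x_0+\xi_t.$$

**Lemma A.1.** *For admissible $\gamma$,*
$$\mathcal T(\gamma)=\mathbb E\exp\Big(\Theta(0)\cdot x_0+\int_0^n\Theta(t)\cdot\beta(x^\gamma_t,z_t)\,dt\Big),$$
*where $x^\gamma$ is the unique solution of*
$$x^\gamma_t=\gamma(t)+y_t+\int_0^te^{-D(t-s)}\beta(x^\gamma_s,z_s)\,ds.\tag{5}$$

*Proof.* Integration by parts and (1) give
$$\sum_k\theta_k\cdot X_k=\int_0^n(-\Theta'+D\Theta)\cdot x_t\,dt=\Theta(0)\cdot x_0+\int_0^n\Theta\cdot\beta(x_t,z_t)\,dt+\int_0^n\Theta\cdot\sigma\,dW_t.$$
Since $\beta$ is Lipschitz in $x$, the path on $[0,n]$ is a function of $(x_0,z)$ and of the increments of $W$ on $[0,n]$. These increments are independent of $(x_0,z)$. By the Cameron–Martin theorem, the factor $\exp(\int\Theta\cdot\sigma\,dW-\frac12\int\Theta\cdot\Sigma\Theta\,dt)$ replaces $dW$ by $dW+\sigma\Theta\,dt$. This adds $\int_0^te^{-D(t-s)}\Sigma\Theta(s)\,ds=\gamma(t)$ to $\xi_t$. ∎

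**Lemma A.2 (Fast Passages).** *Let $\gamma^0,\gamma^1,\gamma^2$ be admissible. Let $\mathcal C\subset[0,n]$ be a finite set that contains $0$ and none of $1,\dots,n-1$. Assume the following:*

- *All coordinates of $\gamma^0$ are positive outside $\mathcal C$.*
- *At each $\tau\in\mathcal C$, we have $\gamma^0(\tau)=(\gamma^0)'(\tau)=\gamma^1(\tau)=0$ and $e_\tau:=\frac12(\gamma^0)''(\tau)\in(0,\infty)^p$.*
- *$(\gamma^1)'(0)=0$.*

*Put $v_\tau=(\gamma^1)'(\tau)$, $m_\tau=\gamma^2(\tau)$ and $\zeta=\Sigma^{-1}(\gamma^2)'(0)$. As $R\to\infty$, the quantity $\mathcal T(R\gamma^0+\sqrt R\,\gamma^1+\gamma^2)$ converges to*
$$\mathbb E\exp\Big(\zeta\cdot x_0+I(x_0,e_0;z_0)+\sum_{\tau\in\mathcal C\cap(0,n)}J(y_\tau+m_\tau,v_\tau,e_\tau;z_\tau)-\mathbf 1_{n\in\mathcal C}\,I(y_n+m_n,e_n;z_n)\Big).\tag{6}$$
*This limit is finite and positive.*

*Proof.* Take $R\ge1$. Write $\gamma^R$ for the combined spline, and $\Theta^R$ and $x^R$ for the associated objects. Then $\Theta^R(0)=\zeta$. Let $\rho(t)$ be the distance from $t$ to $\mathcal C$.

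*Bounds.* Taylor's formula and compactness give constants $c,C>0$ such that
$$\min_i\gamma_i^0\ge2c\rho^2,\qquad|\gamma^1|\le C\rho,\qquad|\Theta^R|\le C(R\rho+\sqrt R).$$
Since $C\sqrt R\rho\le cR\rho^2+C^2/(4c)$ and the integral in (5) is bounded,
$$\min_ix^R_{t,i}\ge cR\rho(t)^2-Y,\qquad Y=C'+\sup_{t\le n}|y_t|.$$
The variable $Y$ does not depend on $R$ and has all exponential moments.

Divide $[0,n]$ according to the nearest point $\tau\in\mathcal C$. On each part substitute $t=\tau+s/\sqrt R$. Then
$$R^{-1/2}\,|\Theta^R(t)|\,|\beta(x^R_t,z_t)|\le C(1+|s|)\,\eta(cs^2-Y).\tag{7}$$
By (3), the integral in Lemma A.1 is at most $C''(1+Y)$ in absolute value. The same substitution gives $\int_0^n|\beta(x_t^R,z_t)|\,dt\le C''R^{-1/2}(1+Y)$. Thus the integral term in (5) tends to zero uniformly in $t$.

*Limit.* A stationary càdlàg process is almost surely continuous at each fixed time. Hence, almost surely, for every fixed $s$ in the relevant range,
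$$x^R_t\to y_\tau+m_\tau+sv_\tau+s^2e_\tau,\qquad R^{-1/2}\Sigma\Theta^R(t)\to v_\tau+2se_\tau,\qquad z_t\to z_\tau.$$
By (7), dominated convergence applies in $s$.

- An interior point of $\mathcal C$ contributes $J$.
- At $\tau=0$ we have $s\ge0$ and $m_0=v_0=0$. The substitution $u=s^2$ gives $I$.
- At $\tau=n$ we have $s\le0$, and admissibility gives $v_n=0$. The contribution is $-I$.

Finally, $\exp(\zeta\cdot x_0+C''(1+Y))$ is integrable, so the expectations converge. ∎

### A.3 Proof of Theorem 3.1

**Step 1: damping and noise.** Let $X^{\rm OU}_k$ be the window means of the OU process in (2). Since $X_k-X_k^{\rm OU}$ is bounded,
$$\lim_{R\to\infty}R^{-2}\log\mathbb E\,e^{R\theta\cdot(X_1,X_2)}=\tfrac12\operatorname{Var}\big(\theta\cdot(X_1^{\rm OU},X_2^{\rm OU})\big).\tag{8}$$
For one coordinate, with $a=a_i$, this identifies the variance and the lag-one covariance:
$$C_0=\frac{\sigma_i^2(a-1+e^{-a})}{a^3},\qquad C_1=\frac{\sigma_i^2(1-e^{-a})^2}{2a^3}.$$
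The logarithmic derivative of $C_1/C_0$ with respect to $a$ is
$$\frac{2e^{-a}}{1-e^{-a}}-\frac{1-e^{-a}}{a-1+e^{-a}}.$$
It is negative exactly when $a<\sinh a$, which always holds. The ratio therefore determines $a_i$, and then $C_0$ determines $\sigma_i$.

**Step 2: the ray transform and $\mu$.** Take $n=2$. Each coordinate of a continuous function $\Theta$ with pieces in $\operatorname{span}\{1,e^{a_it}\}$ is determined by its values at $0,1,2$, and is monotone on each window. If $\Theta(2)=0$, then $\gamma(t)=\int_0^te^{-D(t-s)}\Sigma\Theta(s)\,ds$ is an admissible spline.

Fix $e\in(0,\infty)^p$ and $\zeta\in\mathbb R^p$. Choose $\Theta^0$ that vanishes at $0$ and $2$ and has $(\Theta^0)'(0)=2\Sigma^{-1}e$. Its coordinates are positive on $(0,2)$. Thus $\gamma^0$ is positive on $(0,2]$ and $\frac12(\gamma^0)''(0)=e$. Take $\gamma^1=0$, and obtain $\gamma^2$ from the values $\zeta,0,0$. The hypotheses of Lemma A.2 hold with $\mathcal C=\{0\}$.

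First take $\zeta=0$, and center each model at its own $\mu$. The two values of $\mathcal T(R\gamma^0)$ differ by the factor
$$\exp\Big(R\,(\hat\mu-\mu)\cdot D\int_0^2\Theta^0\,dt\Big).$$
Both values have finite positive limits, so the exponent vanishes. As $e$ varies, $D\int\Theta^0dt$ ranges over $(0,\infty)^p$. Hence $\mu=\hat\mu$, which proves a).

From now on, translate both models so that $\mu=0$. Lemma A.2 shows that they have the same value of
$$\mathbb E\exp\big(\zeta\cdot x_0+I(x_0,e;z_0)\big)\quad\text{for all }\zeta\text{ and }e.\tag{9}$$

**Step 3: the drifts differ by a gradient.** Suppose that both models are driver-free. By (9) and uniqueness of Laplace transforms,
$$e^{I(\cdot,e)}\pi=e^{\hat I(\cdot,e)}\hat\pi.$$
Since $\pi$ has full support, the continuous function $u=\exp(I(\cdot,e)-\hat I(\cdot,e))$ does not depend on $e$, and $\hat\pi=u\pi$. By (4), $e\cdot\nabla\log u=e\cdot(\hat\omega-\omega)$ for every positive $e$. Therefore
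$$\hat b=b+\Sigma\nabla\log u.$$
In particular, $u$ is $C^2$.

**Step 4: the gradient vanishes.** Let $L$ be the generator of the first model, and let $\psi\in C_c^2$. Invariance of $\hat\pi$ for the second model gives
$$\int(uL\psi+\nabla u\cdot\Sigma\nabla\psi)\,d\pi=0.$$
Invariance of $\pi$ gives
$$0=\int L(u\psi)\,d\pi=\int(uL\psi+\nabla u\cdot\Sigma\nabla\psi+\psi Lu)\,d\pi.$$
Subtracting shows that $Lu=0$.

Thus $u(x_t)$ is a positive local martingale with $\mathbb Eu(x_0)=1$, and hence a supermartingale. Its mean is constant by stationarity, so $\mathbb E[u(x_1)\mid x_0]=u(x_0)$. Stationarity also gives $\mathbb E\sqrt{u(x_1)}=\mathbb E\sqrt{u(x_0)}$. Equality in Jensen's inequality forces $u(x_1)=u(x_0)$ almost surely. The law of $(x_0,x_1)$ is equivalent to Lebesgue measure, so $u$ is constant. Hence $b=\hat b$. ∎

### A.4 Proof of Proposition 3.2

Take $D$ to be the identity, $\sigma_i=\sqrt2$ and $\mu=0$. Let
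$$\beta(x)=\chi(x_1^2+x_2^2)\,(-x_2,x_1,0,\dots,0),$$
where $\chi$ is a nonzero smooth function with compact support in $(0,\infty)$. Both $\beta$ and $-\beta$ satisfy Assumption 2.3. If $\pi_0$ is the standard Gaussian density, then $\operatorname{div}(\pi_0\beta)=0$. So $\pi_0$ is stationary for both models.

The time reversal of a stationary diffusion with smooth Lipschitz drift $b$, constant noise covariance $\Sigma$ and smooth positive density $\pi_0$ has drift $-b+\Sigma\nabla\log\pi_0$ (Haussmann & Pardoux, 1986). Here this turns $-x+\beta$ into $-x-\beta$. Reversing a path on one window does not change its mean. ∎

### A.5 Two Auxiliary Lemmas

**Lemma A.3 (Prescribing Splines).** *Mark some windows of $[0,n]$, including the first and the last, so that consecutive marked windows have at least three windows between them. Any choice of spline pieces on the marked windows extends to a spline on $[0,n]$. If the pieces are positive at the endpoints that face the gaps, the extension can be chosen positive throughout the gaps.*

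*Proof.* Fix one coordinate, with $a=a_i$. Put $g(t)=\cosh(a\max(t,0))-1$ and $\kappa=1+2\cosh a$. The exponential B-spline (Unser & Blu, 2005) is
$$N(t)=g(t)-\kappa g(t-1)+\kappa g(t-2)-g(t-3).$$
Comparing Laplace transforms shows that $N/a^2$ is the convolution of the restrictions of $1$, $e^{at}$ and $e^{-at}$ to $[0,1]$. Thus $N$ is $C^1$, positive on $(0,3)$ and zero elsewhere.

On $[2,3]$, the functions $N(t),N(t-1),N(t-2)$ are unitriangular combinations of $\cosh(a(t-j))-1$ for $j=0,1,2$. The latter are linearly independent, by the Vandermonde determinant with nodes $1,e^a,e^{-a}$. Hence, on any window, the three nonvanishing integer shifts of $N$ span all possible pieces. For a marked window, these shifts vanish on every other marked window. Summing the required combinations gives an extension.

Now consider the sum of the shifts that are supported in the gaps. It vanishes on the marked windows and is positive in the interior of each gap. The extension is already positive near the ends of each gap. Adding a large multiple of this sum makes it positive on the rest. ∎

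**Lemma A.4 (Parabolas Determine Circulation).** *Let $\Lambda(z)$ be the sequence of values $J(x,v,e;z)$ at rational $(x,v,e)$. For each $x$, the matrix $\Omega(x,z)$ is a Borel function of $\Lambda(z)$, and this function does not depend on the model.*

*Proof.* By continuity, $\Lambda(z)$ determines $J(\cdot\,;z)$. Suppress $z$, fix $w\in\mathbb R^p$, and write $(\nabla\omega)_{ij}=\partial_j\omega_i$. Assumption 2.3 permits differentiation under the integral:
$$K(x):=\frac{d}{d\epsilon}J(x,\epsilon w,e)\Big|_{\epsilon=0}=\int_{\mathbb R}\big[w\cdot\omega+2s^2\,e\cdot(\nabla\omega)w\big](x+s^2e)\,ds.$$
Integrating by parts replaces the first term by $-2s^2\,w\cdot(\nabla\omega)e$. With $f(x)=e\cdot\Omega(x)w$, this gives
$$K(x)=2\int_0^\infty\sqrt u\,f(x+ue)\,du.$$
Since $f(x+ue)=O(u^{-3})$, Fubini's theorem applies. Using $\int_0^u r^{-1/2}(u-r)^{1/2}dr=\pi u/2$, we obtain
$$\int_0^\infty r^{-1/2}K(x+re)\,dr=\pi\int_0^\infty u\,f(x+ue)\,du.$$
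The second derivative of the right side in direction $e$ is $\pi f(x)$. Varying $w$ and the positive vector $e$ recovers $\Omega(x)$. Each operation is a pointwise limit of Borel operations on $\Lambda$. ∎

### A.6 Proof of Theorem 3.5

By Theorem 3.1 a), the models share $D$, $\sigma$ and $\mu$. We take $\mu=0$. For parameters $m_j,v_j,m\in\mathbb R^p$ and $e_j,e\in(0,\infty)^p$, define the bounded functions
$$G_j(z)=e^{J(m_j,v_j,e_j;z)},\qquad H(z)=e^{-I(m,e;z)}.$$
We first show that, for all $k\ge0$ and all real $t_1\le\dots\le t_{k+1}$, the two models have the same value of
$$\mathbb E\big[G_1(z_{t_1})\cdots G_k(z_{t_k})\,H(z_{t_{k+1}})\big].\tag{10}$$

**Step 1: scheduling the passages.** Choose times $0<\tau_1<\dots<\tau_k<n$ with all gaps greater than $5$, where $n$ is an integer and no $\tau_j$ is an integer. Let $\mathcal C$ consist of these times, including $0$ and $n$. Mark the windows of $[0,n]$ that contain them.

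Assign the parameters $(m_j,v_j,e_j)$ to $\tau_j$ and $(m,0,e)$ to $n$. Assign $(0,0,e_0)$ to $0$, for a fixed positive vector $e_0$. On the window containing $\tau$, prescribe
$$\gamma_i^0(t)=\frac{2e_{\tau,i}}{a_i^2}\big(\cosh(a_i(t-\tau))-1\big),$$
$$\gamma_i^1(t)=\frac{v_{\tau,i}}{a_i}\sinh(a_i(t-\tau)),\qquad\gamma_i^2(t)=m_{\tau,i}\,e^{-a_i(t-\tau)}.$$
Lemma A.3 extends these pieces to splines, with $\gamma^0$ positive outside $\mathcal C$. All three splines are admissible, and the hypotheses of Lemma A.2 hold with $\zeta=0$. The models therefore have the same value of (6) for every $\mathbf m=(m_1,\dots,m_k,m)$.

**Step 2: removing the noise.** Let $\Psi(\mathbf m)$ be the expression (6) with each $y_\tau$ replaced by $e^{-D\tau}x_0$. By A.1, the function $\Psi$ is continuous and bounded by $Ce^{C|\mathbf m|}$.

The vector $\boldsymbol\xi=(\xi_{\tau_1},\dots,\xi_{\tau_k},\xi_n)$ is independent of $(x_0,z)$. It is Gaussian with a nonsingular covariance $V$ that is common to both models. Hence (6) equals
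$$\mathbb E\,\Psi(\mathbf m+\boldsymbol\xi)=c_V\,e^{-\mathbf m\cdot V^{-1}\mathbf m/2}\int\Psi(\mathbf u)\,e^{-\mathbf u\cdot V^{-1}\mathbf u/2}\,e^{\mathbf m\cdot V^{-1}\mathbf u}\,d\mathbf u.$$
Uniqueness of Laplace transforms shows that $\Psi$ is the same in both models.

**Step 3: removing the initial state.** Add an integer $\ell\ge0$ to each of $\tau_1,\dots,\tau_k,n$, and call the resulting function $\Psi_\ell$. Step 2 applies for every $\ell$.

By the bounds on $I$, $J$ and their gradients, dropping the terms $e^{-D(\tau+\ell)}x_0$ changes $\Psi_\ell(\mathbf m)$ by at most
$$Ce^{-\ell\min_ia_i}\;\mathbb E\,e^{C|x_0|}.$$
What remains is the expectation of $e^{I(x_0,e_0;z_0)}$ times a bounded functional of the driver shifted by $\ell$. Condition the first factor on the driver's path. Mixing then gives
$$\Psi_\ell(\mathbf m)\longrightarrow\mathbb E\big[e^{I(x_0,e_0;z_0)}\big]\cdot\mathbb E\big[G_1(z_{\tau_1})\cdots G_k(z_{\tau_k})H(z_n)\big].$$
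The first factor is positive, and by (9) it is the same in both models. Therefore (10) agrees at the times chosen in Step 1.

**Step 4: closing the gaps.** Put $d_j=t_{j+1}-t_j$. By the Markov property, (10) equals
$$\int G_1\,P_{d_1}\big(G_2\,P_{d_2}(\cdots G_k\,P_{d_k}H)\big)\,d\nu.$$
Assumption 3.3 makes this real-analytic in $(d_1,\dots,d_k)\in(0,\infty)^k$. It is continuous on $[0,\infty)^k$, because the driver is continuous in probability and the $G_j$ and $H$ are bounded and continuous.

The gap vectors allowed in Step 1 contain a nonempty open set. So (10) agrees for all nonnegative gaps. This is where returns inside a window exclude aliasing: integer gaps alone would not contain an open set.

**Step 5: the circulation process.** Take $m=(r,\dots,r)$ and let $r\to\infty$. Then $H\to1$ uniformly in $z$. Since times and parameters may be repeated in (10), all joint moments of the bounded variables $e^{J(x,v,e;z_t)}$ agree. Thus $(\Lambda(z_t))_t$ and $(\hat\Lambda(\hat z_t))_t$ have the same finite-dimensional distributions. Lemma A.4 proves a).

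**Step 6: the driver and the drift.** Under circulation variability, Lemma A.4 shows that $\Lambda$ and $\hat\Lambda$ are injective. An injective Borel map between Polish spaces has a Borel image and a Borel inverse (the Lusin–Souslin theorem; Kechris, 1995).

The common law of $\Lambda(z_0)$ and $\hat\Lambda(\hat z_0)$ is concentrated on the intersection of the two images. Hence $h=\hat\Lambda^{-1}\circ\Lambda$ is a Borel bijection between sets of full measure. By Step 5, it carries the finite-dimensional distributions of $z$ to those of $\hat z$.

Now set all times in (10) equal. For every polynomial $G$ in the exponentials of finitely many coordinates of $\Lambda$,
$$\int G(z)\,\big(e^{-I(m,e;z)}-e^{-\hat I(m,e;h(z))}\big)\,\nu(dz)=0.$$
These polynomials form an algebra of bounded functions that contains the constants and generates the Borel $\sigma$-field of $\mathcal Z$. By the monotone class theorem, $I(m,e;z)=\hat I(m,e;h(z))$ for $\nu$-almost every $z$.

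Remove one null set for all rational $(m,e)$, and extend the equality by continuity. Equation (4) now gives $\omega(\cdot,z)=\hat\omega(\cdot,h(z))$. This proves b). ∎

### A.7 Proof of Corollary 3.6

Apply (8) to three consecutive noisy observations. It identifies the covariances of the sequence $X_k^{\rm OU}+\varepsilon_k$ at lags zero, one and two. In coordinate $i$, the last two are $C_1$ and $e^{-a_i}C_1$, and neither involves the errors. They determine $a_i$ and $\sigma_i$. The lag-zero covariance matrix then determines the error covariance. Dividing moment generating functions by the now known Gaussian factor recovers the law of the noiseless means. ∎

### A.8 Proof of Theorem 4.1

Give $\mathcal K$ the topology of convergence of $(D,\sigma,\mu)$ and locally uniform convergence of $(\beta,\nabla\beta)$. It is compact by the Arzelà–Ascoli theorem. Let $\|\cdot\|$ be the weighted $L^2$ norm in the objective.

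Suppose that $M_j\to M$. By (2), the stationary laws of the $M_j$ are tight. By Gronwall's inequality, solutions on bounded time intervals depend continuously on the initial point and on the model. Every limit of these stationary laws is therefore invariant for $M$, and so equals its unique invariant law. It follows that the laws of $(X_1,X_2)$ converge, and $\|\varphi_{M_j}-\varphi_M\|\to0$.

Thus $M\mapsto\varphi_M$ is continuous, and a minimizer exists. The map is injective by Theorem 3.1. Since $\mathcal K$ is compact, its inverse is continuous.

Let $M_*$ be the true model. Its process is mixing, so the ergodic theorem, Fubini's theorem and dominated convergence give $\|\varphi_T-\varphi_{M_*}\|\to0$ almost surely. Minimality gives
$$\|\varphi_{M_T}-\varphi_{M_*}\|\le2\|\varphi_T-\varphi_{M_*}\|.$$
Hence $M_T\to M_*$ almost surely. ∎

## B Assumption Discussions

**Arbitrary dynamics on a bounded region.** Let $b^*$ be a drift on a neighborhood of a closed box. Suppose that $b^*$ and $\nabla_xb^*$ are jointly continuous and bounded uniformly in $z$. Let $S$ be a smooth coordinatewise clipping into that neighborhood which equals the identity on the box. Let $\chi$ be a smooth compactly supported function that equals one on each side interval of the box. With $\mu=0$, put
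$$\beta_i(x,z)=\chi(x_i)\,\big(b_i^*(S(x),z)+a_iS_i(x_i)\big).$$
This model satisfies Assumption 2.3 and has drift $b^*$ on the box. It gives no variable a new parent. Saturation thus restricts the model's tails, and it is through those tails that the proof works.

**A class that needs no cutoff.** Consider the sigmoid network
$$\beta_i(x,z)=\sum_j\frac{w_{ij}(z)}{1+e^{x_j}}$$
with bounded continuous weights. It satisfies Assumption 2.3. For $i\ne j$, letting $x_i\to\infty$ in $\Omega_{ij}$ isolates $w_{ij}(z)$. Circulation variability therefore holds whenever distinct hidden states have distinct off-diagonal weights, even in the presence of two-way edges.

**Relation to NCDL.** The two model classes are not nested. NCDL works in discrete time and lets the noise depend on the latent state. We require constant additive noise, but allow cycles, memory in the observed variables, and averaging. Theorem 3.5 identifies the model up to relabeling. It does not reconstruct the realized hidden path.

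## C Extended Related Work

**Origins of the method.** Recovering line integrals from fast trajectories is the idea of high-velocity inverse scattering (Enss & Weder, 1995). Albeverio & Marinelli (2005) reduced a drift reconstruction problem to the X-ray transform, using partially observed transition probabilities. Our use of tails is a form of identification at infinity (Chamberlain, 1986). The inversion in Lemma A.4 is the classical one for Abel integrals. What we add is the construction of fast trajectories from window means alone, with no observed state, and their use to probe a hidden process at times inside the windows.

**Recent identification results.** Balsells-Rodas et al. (2026) and Hulsman et al. (2026) identify switching models with finitely many regimes and with lagged or instantaneous effects. Their models are specified at the resolution of the observations. Bhandari (2026) studies what contemporaneous and lagged moments reveal about circulation in linear systems. Proposition 3.2 rests on the classical symmetry of time reversal.
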